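\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Bayesian Posteriors from Poisson Resetting:\\ An Entropy Perspective on Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We connect stochastic resetting with Bayesian inference in deep nonlinear networks. The weights follow gradient flow, and each is redrawn from its Gaussian initialization law at the times of its own Poisson clock. No diffusion or weight decay is added. Consider a network of width $n$ in the feature-learning scaling, where the relative entropy between posterior and prior is of order $n$. For every depth and every smooth loss, we prove that the joint law of the weights at a random time in $[0,t]$ is within relative entropy $Cn(1/t+n^{-1/4})$ of a mixture of explicit states that asymptotically solve the saddle-point equations of the posterior. The time needed is therefore independent of the width, and the bound includes the steady state $t=\infty$. When the equations have one solution, resetting reproduces the posterior to leading order. We verify this for convex losses, at any coupling for one layer and below a width-independent coupling for any depth. In the standard scaling, with a bounded loss, the law of all the weights approaches the posterior in total variation. Finally, the exponential law is the only renewal reset law with finite variance for which the correspondence holds. The results concern bounded smooth activations, a fixed data set, and frozen embedding and readout layers.
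\end{abstract}

\section{Introduction}

A quadratic penalty has two readings. It is a regularizer, known as ridge in regression~\cite{hoerl} and as weight decay in neural networks. It is also a Gaussian prior, which defines a whole posterior distribution. In a linear model the ridge estimator is the posterior mean. In a deep network the mean of the weights says little, because it averages over all permutations of the neurons, and the learned features are properties of the distribution.

The usual way to reach this distribution is Langevin training, which adds weight decay and white noise to gradient flow~\cite{naveh}. In the feature-learning scaling~\cite{yanghu}, the posterior of a wide network is described by saddle-point equations for its kernels and for the non-Gaussian laws of its preactivations~\cite{dkm,fischer,lauditi}. Rigorous large-deviation versions are available~\cite{ldp}. These descriptions take time to infinity before the width. Convergence in a time independent of the width is known for mean-field models with one hidden layer~\cite{mei,chizat,nitanda}. For deep networks there are dynamical field theories~\cite{bordelon} and training-loss bounds in the lazy regime~\cite{oberweis}.

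Stochastic resetting interrupts a process and returns it to a reference state or distribution. It breaks detailed balance and in general produces a non-equilibrium steady state~\cite{evans,review,fuchs}. In a many-body system the components may be reset together or independently, the latter being called local resetting~\cite{miron,bressloff}. Machine learning uses several such procedures: resets to a checkpoint~\cite{bae}, shrinking and perturbing the weights~\cite{ash}, and reinitializing selected units or individual weights~\cite{dohare,hernandez}. In Monte Carlo, resets can be made to preserve a prescribed target if their rate is a suitable function of the state~\cite{restore}.

Jolakoski~\cite{source}, building on a Laplace-transform identity of Tibshirani~\cite{tibshirani}, showed that least-squares gradient flow reset to the origin at a constant rate $r$ has the ridge estimator with penalty $r$ as its stationary mean. He also showed that no other renewal law does this. His identity concerns only the mean of a linear model. He points out that the reset process is not the Bayesian posterior, and leaves the nonlinear regime open.

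We show that both restrictions can be removed, still with a constant rate, by resetting the weights independently and to their initialization law. The reason is easy to guess. Replacing a weight $x$ by a fresh standard Gaussian gives a jump of mean $-x$ and mean square $1+x^2$, which is $2$ on average. These are the drift and diffusion of Langevin training, and a neuron sums many such jumps. Turning this into a proof is harder. The jumps are not small, the loss is not convex, and a comparison of trajectories would deteriorate with time. We instead use the balance of entropy, in the spirit of Guo, Papanicolaou and Varadhan~\cite{gpv} and of work on locally stationary distributions of slowly mixing samplers~\cite{bala,liu}. In those works the target is exactly invariant. Here it is not, so we first show that the entropy balance of resetting nearly completes a square. We then pass from single weights to the whole network by an induction that follows backpropagation. To our knowledge, this is the first proof that a training dynamics for deep nonlinear feature-learning networks reaches the Bayesian saddle-point equations in a time independent of the width.

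Section~\ref{sec:results} defines the model and states the results. Section~\ref{sec:local} identifies the conditional law of one weight, and Section~\ref{sec:layers} deduces the joint law. Section~\ref{sec:renewal} treats general renewal clocks. The supporting estimates are proved in the appendices.

\section{Deep Networks: Equivalence in Distribution}
\label{sec:results}

Fix a depth $L$ and a number $P$ of inputs, which may include test inputs. They are the columns of $h^0\in[-1,1]^{n\times P}$, for example the output of a frozen embedding. The weights $w=(W^1,\dots,W^L)$ are $n\times n$ matrices, and
\begin{equation}
z^\ell=\frac{W^\ell h^{\ell-1}}{\sqrt n},\qquad h^\ell=\phi(z^\ell),\qquad
K^\ell=\frac{(h^\ell)^\top h^\ell}{n},\qquad f=\frac1n\sum_{i=1}^n h_i^L .
\end{equation}
Here $z_i^\ell,h_i^\ell\in\R^P$ denote rows and $\phi$ acts entrywise. We assume that $\phi$ is smooth, that $|\phi|\le1$, and that $x\phi'(x)$ and all derivatives of $\phi$ are bounded. Examples are $\tanh$ and $\mathrm{erf}$.

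Write $\gamma$ for the standard Gaussian law in any dimension. The loss and the posterior are
\begin{equation}
F(w)=\beta\,G\bigl(\sqrt{n/\beta}\,f\bigr),\qquad \pi\propto e^{-F}\gamma,\qquad \beta\in\{1,n\},
\end{equation}
where $G:\R^P\to\R$ is smooth and bounded with bounded derivatives. The choice $\beta=1$ is the standard scaling. The choice $\beta=n$, for which $F=nG(f)$, is the feature-learning scaling. In that case only the values of $G$ on $[-1,1]^P$ matter, so every smooth loss is allowed, including squared loss and cross-entropy.

The reset process starts from $w(0)\sim\gamma$ and follows $\dot w=-\nabla F(w)$. Each weight has an independent Poisson clock of rate one, and is replaced by a fresh $\cN(0,1)$ variable when its clock rings. We write $\mu_t$ for the law of $w$ at an independent uniform time in $[0,t]$, and $\mu_\infty$ for the stationary law, which exists and is unique (Appendix~\ref{app:moments}).

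Other rates and variances follow by rescaling. For a loss $J$, rate $r$ and reset variance $\varsigma^2$, the corresponding posterior has density proportional to
\[
\exp\Bigl\{-\frac{1}{r\varsigma^2}\Bigl(J(w)+\frac r2|w|^2\Bigr)\Bigr\}.
\]
The penalty is again $r$, as in~\cite{source}, and the reset variance supplies a temperature.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\odot$ is the entrywise product. Constants $C$ depend only on $L,P,\phi,G$, and $n$ is larger than such a constant. For $1\le t\le\infty$ we put
\[
\eps=t^{-1}+n^{-1/4}.
\]

\subsection{Feature-learning scaling}

The order parameter is $m(w)=(K^1,\dots,K^{L-1},f)$. It lies in the compact convex set $\cM$ of such tuples with each $K^\ell$ positive semidefinite with diagonal at most one, and $f\in[-1,1]^P$. Given any $m\in\cM$, define potentials $\psi_\ell$ and probability laws $\nu_\ell$ on $\R^P$ from the top layer downward:
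\begin{equation}
\begin{aligned}
\psi_L(z)&=-\nabla G(f)\cdot\phi(z), &\qquad \nu_\ell&\propto e^{\psi_\ell}\,\cN(0,K^{\ell-1}),\\
\Theta_{\ell-1}&=\E_{\nu_\ell}\bigl[\nabla^2\psi_\ell+\nabla\psi_\ell\nabla\psi_\ell^\top\bigr], &
\psi_{\ell-1}(z)&=\tfrac12\,\phi(z)^\top\Theta_{\ell-1}\phi(z).
\end{aligned}
\label{eq:backward}
\end{equation}
The saddle-point equations are
\begin{equation}
m=\Phi(m):=\bigl(\E_{\nu_1}\phi\phi^\top,\dots,\E_{\nu_{L-1}}\phi\phi^\top,\ \E_{\nu_L}\phi\bigr).
\label{eq:saddle}
\end{equation}
They are the frozen-readout version of the equations in~\cite{lauditi}. The associated free energy is
\[
\cF(m)=G(f)+\sum_{\ell=1}^L\KL\bigl(\nu_\ell\,\|\,\cN(0,K^{\ell-1})\bigr).
\]

Each $m$ also defines a law $q_m$ on the weights. Generate $W^1,W^2,\dots$ in order. Given the earlier layers, the rows of $W^\ell$ are independent with law proportional to
\begin{equation}
\exp\Bigl\{\psi_\ell\bigl((h^{\ell-1})^\top x/\sqrt n\bigr)\Bigr\}\,\gamma(dx),\qquad x\in\R^n .
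\label{eq:rows}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\beta=n$, $1\le t\le\infty$ and $w\sim\mu_t$. There is a random variable $Y\in\cM$, coupled to $w$, such that $\E|Y-m(w)|^2\le Cn^{-1/2}$ and
\begin{equation}
\frac1n\,\E\,\KL\bigl(\Law(w\mid Y)\,\|\,q_Y\bigr)\le C\eps,\qquad \E|\Phi(Y)-Y|^2\le C\eps .
\label{eq:main}
\end{equation}
Let $\nu_\ell$ be built from $Y$, and let $\varphi:\R^P\to\R$ and its first two derivatives be bounded by one. Then, for every layer,
\begin{equation}
\E\Bigl|\frac1n\sum_i\varphi(z_i^\ell)-\E_{\nu_\ell}\varphi\Bigr|^2\le C\eps .
\label{eq:empirical}
\end{equation}
The same statements hold for $w\sim\pi$, with $\eps=n^{-1/4}$.
\end{theorem}

No convexity or smallness of the loss is assumed. By convexity of relative entropy, $\KL(\mu_t\,\|\,\E q_Y)\le C\eps n$. Equation~\eqref{eq:empirical} describes a single realization of the network, so no averaging over reset histories is needed.

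\begin{corollary}\label{cor:posterior}
Let $\beta=n$ and suppose that $K^0$ converges as $n\to\infty$. Let $\cZ$ be the set of solutions of~\eqref{eq:saddle} for the limiting $K^0$. Let $n\to\infty$ and $t\to\infty$ at arbitrary relative speeds, with $t=\infty$ allowed. Then $\mathrm{dist}(m(w),\cZ)\to0$ in probability under both $\mu_t$ and $\pi$, and
\begin{equation}
\frac1n\KL(\mu_t\,\|\,\pi)=\E_{\mu_t}\cF(m(w))-\min_{\cZ}\cF+o(1).
\label{eq:gap}
\end{equation}
In particular $\KL(\mu_t\|\pi)=o(n)$ if $\cZ$ is a single point. There is $\kappa_0=\kappa_0(L,P,\phi)>0$ such that this is so in each of the following cases:
\begin{enumerate}
\item[(i)] $G$ is convex on $[-1,1]^P$ and $L=1$;
\item[(ii)] $G$ is convex and $|\nabla G|\le\kappa_0$ on $[-1,1]^P$;
\item[(iii)] $\phi$ is odd, $G(f)=\frac\lambda2\sum_{p\in T}(f_p-y_p)^2$ for a training set $T$, $\lambda>0$, and $\lambda|y|\le\kappa_0$.
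\end{enumerate}
\end{corollary}

The threshold $\kappa_0$ does not shrink with the width, so the tilts in~\eqref{eq:backward} persist at infinite width in all three cases.

\subsection{Standard scaling}

\begin{theorem}\label{thm:tv}
Let $\beta=1$ and $1\le t\le\infty$. Then $\KL(\mu_t\|\pi)\le C\eps$. Consequently the joint law of all $Ln^2$ weights is within total variation distance $C\sqrt\eps$ of the posterior.
\end{theorem}

\section{Local Gibbs Structure from an Entropy Balance}
\label{sec:local}

Index the weights by $a=(\ell,i,j)$, so that $w_a=W^\ell_{ij}$, and write $w_{-a}$ for the others. For a law $\mu$, let $\mu^a$ be the conditional law of $w_a$ given $w_{-a}$. Put $\gamma_c=\cN(-c,1)$, so that $\gamma_c\propto e^{-cx}\gamma$. Under the posterior one expects $w_a$ to be conditionally close to $\gamma_c$ with $c=\partial_aF$. This section proves the same for the reset process, in both scalings.

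\subsection{Derivatives and moments}

Let $R_\ell=1+\max_{k>\ell}\|W^k\|/\sqrt n$, with $R_L=1$, and let $R=R_0$. In layer $\ell$, define the backpropagated signals $b^\ell=\nabla_{h^\ell}F$ and $d_i=\nabla_{z_i^\ell}F=\phi'(z_i^\ell)\odot b_i^\ell$, with the later weights held fixed. Then
\begin{equation}
\partial_aF=d_i\cdot h_j^{\ell-1}/\sqrt n .
\label{eq:partial}
\end{equation}

\begin{lemma}\label{lem:deriv}
With $B=C\sqrt\beta\,R_\ell^{3L}$, and with all indices in layer $\ell$,
\begin{gather*}
|b^\ell|^2+\sum_i|d_i|^2+\sum_a(\partial_aF)^2\le B^2,\qquad \sum_a(\partial_a^2F)^2\le B^2/n,\\
|\partial_a^kF|\le Bn^{-k/2}\ \ (k=1,2,3),\qquad |\partial_ad_i|\le B/\sqrt n,\qquad \Bigl|\sum_jw_a\partial_aF\Bigr|\le B .
\end{gather*}
\end{lemma}

Note that $B$ does not depend on the weights of layer $\ell$.

\begin{lemma}\label{lem:tame}
There is a constant $R_*$ such that the event $\Omega=\{R\le R_*,\ \max_a|w_a|\le n^{1/16}\}$ satisfies $\E[(nR)^{100L};\Omega^c]\le1/n$ under $\pi$ and under every $\mu_t$, $0<t\le\infty$.
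\end{lemma}

The proofs are in Appendices~\ref{app:deriv} and~\ref{app:moments}. Since $|w_a|\le\sqrt nR$, every sum that we estimate on $\Omega$ below is at most $C(nR)^{100L}$ everywhere. Its expectation over $\Omega^c$ is therefore at most $C/n$, and we use this without further comment.

\subsection{The entropy balance}

Let $\mathsf E_a$ denote integration of $w_a$ against $\gamma$, and define
\[
J_a(\mu)=\E_\mu\bigl[\KL(\mu^a\|\gamma)+\KL(\gamma\|\mu^a)\bigr],\qquad
U_a=\mathsf E_aF-F+\partial_a^2F-w_a\partial_aF .
\]

\begin{lemma}\label{lem:balance}
For $0<t\le\infty$,
\begin{equation}
\sum_aJ_a(\mu_t)+\E_{\mu_t}|\nabla F|^2\le\sum_a\E_{\mu_t}U_a+\frac{C\beta}{t}.
\label{eq:balance}
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $F$ has compact support. The density $p_s$ of $w(s)$ with respect to $\gamma$ solves
\[
\partial_sp=\nabla F\cdot\nabla p+(\Delta F-w\cdot\nabla F)\,p+\sum_a(\mathsf E_ap-p),\qquad p_0=1 .
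\]
Duhamel's formula along the flow shows that, on bounded time intervals, $p$ is bounded in $C^1$ and bounded away from zero. Differentiating and integrating by parts gives
\begin{align*}
\frac{d}{ds}\KL(p_s\gamma\|\gamma)&=\E[\Delta F-w\cdot\nabla F]-\sum_aJ_a(p_s\gamma),\\
\frac{d}{ds}\E F&=\sum_a\E[\mathsf E_aF-F]-\E|\nabla F|^2 .
\end{align*}
Add these identities and integrate over $[0,t]$. The relative entropy starts at zero and is nonnegative, and $|F|\le C\beta$. Moreover $J_a(\mu)$ is the symmetrized relative entropy between $\mu$ and its image under resampling of $w_a$. It is therefore convex and weakly lower semicontinuous in $\mu$, and convexity gives~\eqref{eq:balance}.

In general, replace $F$ by $F(w)\chi(w/k)$, where $\chi$ is a smooth cutoff equal to one on the unit ball, and let $k\to\infty$. The processes agree until they leave the ball of radius $k$. Between resets a gradient flow moves at most $(Cs\beta)^{1/2}$ in time $s$, so on $[0,t]$ all moments are bounded uniformly in $k$. The integrands have uniform polynomial growth and converge locally uniformly. Lower semicontinuity now gives~\eqref{eq:balance} for $F$. The case $t=\infty$ follows in the same way from the weak convergence $\mu_t\to\mu_\infty$ and Lemma~\ref{lem:tame}.
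\end{proof}

We repeatedly use the entropy inequality $\E_\nu g\le\KL(\nu\|q)+\log\E_qe^g$. Appendix~\ref{app:scalar} derives three consequences in one dimension.

\begin{lemma}\label{lem:scalar}
Let $\nu$ be a law on $\R$, let $|c|\le1/10$, and suppose $D=\KL(\nu\|\gamma_c)<\infty$.
\begin{enumerate}
\item[(a)] If $|\rho(x)|\le\min\{\delta(1+|x|^3),(1+x^2)/100\}$, then $\E_\nu\rho\le\E_{\gamma_c}\rho+D/4+C\delta^2$. Also $\KL(\nu\|\tilde\gamma)\le2D+C\delta^2$ for the law $\tilde\gamma\propto e^{-\rho}\gamma_c$.
\item[(b)] $\KL(\nu\|\gamma)+\KL(\gamma\|\nu)\ge\frac34D-2c\,\E_\nu x-c^2-Cc^4$.
\item[(c)] If the pair $(\nu,c)$ is random, then $\KL(\E\nu\,\|\,\gamma_{\E c})\le2\,\E D+C\,\E c^4$.
\end{enumerate}
\end{lemma}

\subsection{The conditional law of one weight}

If $F$ were linear in $w_a$ with a small slope $c$, then $U_a=-2cw_a$. Part~(b) would cancel both $U_a$ and $(\partial_aF)^2$ in~\eqref{eq:balance}, leaving $D$ and an error $c^4$. However, Lemma~\ref{lem:deriv} allows a few neurons to carry signals of order $\sqrt n$, and for these the fourth-order errors are too large. We give them the shift $c=0$. This costs little, by the last bound of Lemma~\ref{lem:deriv}, and the balance then shows that their gradients are negligible.

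\begin{proposition}\label{prop:local}
There are functions $c_a=c_a(w_{-a})$ with $|c_a|\le Cn^{-1/8}$ such that, for $\mu=\mu_t$ and $D_a=\E_\mu\KL(\mu^a\|\gamma_{c_a})$,
\begin{equation}
\sum_aD_a+\E_\mu|\nabla F-c|^2+\sum_a\E_\mu c_a^4\le C\beta\eps .
\label{eq:local}
\end{equation}
The same holds for $\mu=\pi$ with $\eps=n^{-1/4}$.
\end{proposition}

\begin{proof}
Let $\tau=n^{3/8}$. Choose a smooth $\eta:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. For a quantity indexed by $a$, a superscript $\circ$ means evaluation at $w_a=0$. Define
\[
v_a=\eta(|d_i|/\tau)\,\partial_aF,\qquad e_a=\partial_aF-v_a,\qquad c_a=v_a^\circ,\qquad g_a=(\partial_aF)^\circ ,
\]
and $\delta_a=|(\partial_a^2F)^\circ|+Bn^{-3/2}$. By~\eqref{eq:partial}, $|c_a|\le C\tau/\sqrt n=Cn^{-1/8}$.

\emph{Pointwise bounds on $\Omega$.} Here $B\le C\sqrt\beta\le C\sqrt n$, and each row has $\sum_jw_a^2\le Cn$. Call a row heavy if $|d_i|>\tau/2$. There are at most $C\beta n^{-3/4}$ heavy rows. Moving $w_a$ to zero changes $d_i$ by at most $Cn^{1/16}<\tau/2$. Hence $e_a$, $e_a^\circ$ and $\partial_ae_a$ vanish in all other rows.

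Where $\eta'\neq0$ we have $|\partial_aF|\le C\tau/\sqrt n$. Lemma~\ref{lem:deriv} therefore gives $|\partial_ae_a|\le CB/n$ for every value of $w_a$, and so $|e_a-e_a^\circ|\le CB|w_a|/n$. The factor $\eta$ is common to a row, so $|\sum_jw_ae_a|\le B$. Summing over heavy rows,
\begin{equation}
\Bigl|\sum_a\partial_ae_a\Bigr|+\Bigl|\sum_aw_ae_a\Bigr|+\Bigl|\sum_aw_ae_a^\circ\Bigr|\le C\beta n^{-1/4},
\qquad |e-e^\circ|^2\le C\beta n^{-3/4}.
\label{eq:heavy}
\end{equation}

The third-derivative bound gives $\delta_a\le|\partial_a^2F|+Bn^{-3/2}(1+|w_a|)$, hence $|\delta|^2\le C\beta/n$. It also gives $|\partial_aF-g_a|\le\delta_a(1+|w_a|)^2$, hence $|\nabla F-g|^2\le C\beta n^{-3/4}$. Since $c-v=(g-\nabla F)+(e-e^\circ)$ and $|v|^2\le C\beta$,
\begin{equation}
|c-v|^2\le C\beta n^{-3/4},\qquad |c|^2\le|v|^2+C\beta n^{-3/8},\qquad \sum_ac_a^4\le C\beta n^{-1/4}.
\label{eq:cv}
\end{equation}

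\emph{The reset process.} Fix $w_{-a}$ and write $F=F^\circ+g_ax+r(x)$ as a function of $x=w_a$. Then
\begin{equation}
r(0)=r'(0)=0,\qquad |r''(x)|\le\min\{B/n,\ \delta_a(1+|x|)\}.
\label{eq:remainder}
\end{equation}
The function $\rho_a=U_a+2g_ax=\E_\gamma r-r+r''-xr'$ has Gaussian mean zero, and
\[
|\rho_a(x)|\le C\min\{(1+x^2)B/n,\ \delta_a(1+|x|^3)\}.
\]
In particular $|\E_{\gamma_{c_a}}\rho_a|\le C\delta_a|c_a|$. The event $\{R_\ell\le R_*\}$ depends only on $w_{-a}$, and on it Lemma~\ref{lem:scalar}(a) applies to $\rho_a$. The $D_a$ are finite by~\eqref{eq:balance}. Parts (a) and (b) of that lemma give
\begin{align*}
\E U_a&\le-2\,\E[g_aw_a]+\tfrac14D_a+C\,\E[\delta_a^2+\delta_a|c_a|]+\E[|\rho_a|;\Omega^c],\\
J_a&\ge\tfrac34D_a-\E[2c_aw_a+c_a^2+Cc_a^4].
\end{align*}
Insert these in~\eqref{eq:balance} and use $g_a-c_a=e_a^\circ$:
\[
\frac12\sum_aD_a+\E\bigl[|\nabla F|^2-|c|^2\bigr]
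\le-2\,\E\sum_aw_ae_a^\circ+C\,\E\Bigl[\sum_ac_a^4+|\delta|^2+|\delta||c|\Bigr]+\frac{C\beta}t+\frac Cn .
\]
The right side is at most $C\beta\eps$. Since $1-\eta^2\ge(1-\eta)^2$, we have $|\nabla F|^2-|v|^2\ge|e|^2$. Thus~\eqref{eq:cv} gives $\sum_aD_a+\E|e|^2\le C\beta\eps$. Finally $\nabla F-c=e+(v-c)$, which proves~\eqref{eq:local}.

\emph{The posterior.} Integration by parts and~\eqref{eq:heavy} give
\[
\E_\pi|e|^2\le\E_\pi[e\cdot\nabla F]=\E_\pi\sum_a(\partial_ae_a-w_ae_a)\le C\beta n^{-1/4}.
\]
With~\eqref{eq:cv}, this bounds the last two terms of~\eqref{eq:local}. The Gaussian logarithmic Sobolev inequality gives $D_a\le\frac12\E_\pi(\partial_aF-c_a)^2$, which bounds the first.
\end{proof}

\section{From Single Weights to the Whole Network}
\label{sec:layers}

We use a standard form of approximate tensorization~\cite{holley,caputo}, recalled in Appendix~\ref{app:scalar}. Suppose $q$ is a product of blocks, each of the form $e^{\psi}\gamma$ with $\osc\,\psi:=\sup\psi-\inf\psi\le M$. Then
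\begin{equation}
\KL(\mu\|q)\le e^M\sum_a\E_\mu\KL(\mu^a\|q^a).
\label{eq:tensor}
\end{equation}

\subsection{Standard scaling}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $\mu=\mu_t$. If $R_\ell\le R_*$, then $|d_i|\le C<\tau$ for every value of $w_a$, so $c_a=g_a$ and $\pi^a\propto e^{-r}\gamma_{c_a}$. By~\eqref{eq:remainder} and Lemma~\ref{lem:scalar}(a),
\[
\KL(\mu^a\|\pi^a)\le2\,\KL(\mu^a\|\gamma_{c_a})+C\delta_a^2 .
\]
If $R_\ell>R_*$, boundedness of $F$ gives $\KL(\mu^a\|\pi^a)\le\KL(\mu^a\|\gamma_{c_a})+\E_{\mu^a}|w_a|+C$. Take expectations and sum over $a$. Proposition~\ref{prop:local}, Lemma~\ref{lem:tame} and $\E|\delta|^2\le C/n$ bound the result by $C\eps$. Now apply~\eqref{eq:tensor} with $q=\pi$ as a single block, followed by Pinsker's inequality.
\end{proof}

\subsection{Feature-learning scaling}

For $\beta=n$ the same argument would lose a factor $e^{Cn}$. We therefore apply~\eqref{eq:tensor} only to the row laws~\eqref{eq:rows}, one layer at a time. The main point is that averaging over the later layers turns the random backpropagated signal into an explicit function of the current layer.

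Gaussian interpolation gives, also for singular covariances,
\begin{equation}
\bigl|\E_{\cN(0,K)}\varphi-\E_{\cN(0,K')}\varphi\bigr|\le\tfrac12\sup|\nabla^2\varphi|\;|K-K'| .
\label{eq:interp}
\end{equation}
By downward induction, the $\psi_\ell$ and their derivatives are uniformly bounded, and $\Theta_\ell$, $\Phi$ and $\cF$ are Lipschitz functions of $(m,K^0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ have law $\mu_t$ or $\pi$. We use only Lemmas~\ref{lem:deriv}, \ref{lem:tame} and~\ref{lem:scalar} and Proposition~\ref{prop:local}.

\emph{Step 1: observing the order parameter.} Let $\xi$ be an independent standard Gaussian, and let $Y$ be the Euclidean projection of $m(w)+n^{-1/4}\xi$ onto $\cM$. Then $\E|Y-m(w)|^2\le Cn^{-1/2}$. Setting $w_a$ to zero changes each $h^k$ by at most $CR^L|w_a|/\sqrt n$, and hence changes $m$ by at most $CR^L|w_a|/n$. By data processing and the relative entropy of shifted Gaussians, the mutual informations satisfy
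\[
I(w;Y)\le C\sqrt n,\qquad \sum_aI(w_a;Y\mid w_{-a})\le C\sqrt n\;\E\bigl[R^{2L}|w|^2/n^2\bigr]\le C\sqrt n .
\]
Therefore the quantities
\[
D_a'=\E\,\KL\bigl(\Law(w_a\mid Y,w_{-a})\,\|\,\gamma_{c_a}\bigr)=D_a+I(w_a;Y\mid w_{-a})
\]
satisfy $\sum_aD_a'\le Cn\eps$.

From now on $\psi_\ell,\Theta_\ell,\nu_\ell$ are built from $Y$. Let $\cG_\ell$ be generated by $Y,W^1,\dots,W^\ell$, and let $q^\ell$ be the conditional law of $W^\ell$ prescribed by~\eqref{eq:rows}. Put $\sigma^\ell=h^\ell\Theta_\ell$ for $\ell<L$. Let every row of $\sigma^L$ be $-\nabla G(f_Y)$, where $f_Y$ is the last component of $Y$. Then $\nabla\psi_\ell(z_i^\ell)=\phi'(z_i^\ell)\odot\sigma_i^\ell$. Define
\[
H_\ell=\E\,\KL\bigl(\Law(W^\ell\mid\cG_{\ell-1})\,\|\,q^\ell\bigr),\qquad
\Delta_\ell=\E\bigl|\E[b^\ell\mid\cG_\ell]+\sigma^\ell\bigr|^2 .
\]
Since $b_i^L=\nabla G(f)$, we have $\Delta_L\le C\sqrt n$.

\emph{Step 2: $H_\ell\le C(\Delta_\ell+n\eps)$.} For $a=(\ell,i,j)$, let $\cG^a$ be generated by $Y$ and the weights of layers $1,\dots,\ell$ other than $w_a$. Put $\bar c_a=\E[c_a\mid\cG^a]$. Lemma~\ref{lem:scalar}(c), applied conditionally on $\cG^a$, gives
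\[
\E\,\KL\bigl(\Law(w_a\mid\cG^a)\,\|\,\gamma_{\bar c_a}\bigr)\le2D_a'+C\,\E c_a^4 .
\]
Let $u_a=\nabla\psi_\ell(z_i^\ell)\cdot h_j^{\ell-1}/\sqrt n$, so that $|u_a|\le C/\sqrt n$ and $|\partial_au_a|\le C/n$ at fixed $Y$. Under $q^\ell$, the conditional law of $x=w_a$ is proportional to $e^{-\rho}\gamma_{\bar c_a}$, where $\rho(x)=-(u_a^\circ+\bar c_a)x+O(x^2/n)$. Lemma~\ref{lem:scalar}(a) and~\eqref{eq:tensor} yield
\[
H_\ell\le C\sum_a\Bigl(D_a'+\E c_a^4+\E(u_a^\circ+\bar c_a)^2+n^{-2}\Bigr),
\]
with the sum over layer $\ell$. Since $u_a^\circ$ is $\cG^a$-measurable and $\cG^a\subset\cG_\ell$, Jensen's inequality gives
\[
\E(u_a^\circ+\bar c_a)^2\le3\,\E(u_a^\circ-u_a)^2+3\,\E(c_a-\partial_aF)^2+3\,\E\bigl(u_a+\E[\partial_aF\mid\cG_\ell]\bigr)^2 .
\]
The first terms sum to at most $C\,\E|W^\ell|^2/n^2\le C$. The second terms sum to at most $Cn\eps$ by~\eqref{eq:local}. The third terms sum to at most $C\Delta_\ell$, because~\eqref{eq:partial} gives
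\[
u_a+\E[\partial_aF\mid\cG_\ell]=\Bigl(\phi'(z_i^\ell)\odot\bigl(\sigma_i^\ell+\E[b_i^\ell\mid\cG_\ell]\bigr)\Bigr)\cdot h_j^{\ell-1}/\sqrt n .
\]

\emph{Step 3: $\Delta_{\ell-1}\le C(\Delta_\ell+H_\ell+\sqrt n)$ for $\ell\ge2$.} Backpropagation reads $b^{\ell-1}=(W^\ell)^\top(\phi'(z^\ell)\odot b^\ell)/\sqrt n$. Writing $W_i^\ell\in\R^n$ for row $i$, set
\[
X=\frac1{\sqrt n}\sum_iW_i^\ell\,\nabla\psi_\ell(z_i^\ell)^\top\in\R^{n\times P}.
\]
Both $W^\ell$ and $z^\ell$ are $\cG_\ell$-measurable. Hence
\[
\bigl|\E[b^{\ell-1}\mid\cG_\ell]+X\bigr|\le CR\,\bigl|\E[b^\ell\mid\cG_\ell]+\sigma^\ell\bigr| .
\]
The last factor has fourth moment at most $Cn^2$. Splitting over $\Omega$ and using Cauchy--Schwarz on $\Omega^c$ gives
\begin{equation}
\E\bigl|\E[b^{\ell-1}\mid\cG_\ell]+X\bigr|^2\le C\Delta_\ell+C .
\label{eq:s1}
\end{equation}

Under $q^\ell$ the rows are independent, with bounded density relative to $\gamma$. For a matrix $V$ with $|V|=1$, the variable $\langle V,X\rangle$ is thus $n^{-1/2}$ times a sum of independent terms bounded by $C|V^\top W_i^\ell|$. Each term has bounded sub-Gaussian norm, so $\log\E_{q^\ell}\exp\{\lambda\langle V,X-\E_{q^\ell}X\rangle\}\le C\lambda^2$ for all $\lambda$. Apply the entropy inequality conditionally on $\cG_{\ell-1}$, and optimize over $\lambda$ and $V$:
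\begin{equation}
\E\bigl|\E[X\mid\cG_{\ell-1}]-\E_{q^\ell}X\bigr|^2\le CH_\ell .
\label{eq:s2}
\end{equation}

Gaussian integration by parts in one row gives $\E_{q^\ell}X=h^{\ell-1}\widetilde\Theta$. Here $\widetilde\Theta$ is the mean of $\nabla^2\psi_\ell+\nabla\psi_\ell\nabla\psi_\ell^\top$ under the law proportional to $e^{\psi_\ell}\cN(0,K^{\ell-1}(w))$. By~\eqref{eq:interp}, $|\widetilde\Theta-\Theta_{\ell-1}|\le C|Y-m(w)|$, so
\begin{equation}
\E\bigl|\E_{q^\ell}X-\sigma^{\ell-1}\bigr|^2\le C\sqrt n .
\label{eq:s3}
\end{equation}
Conditioning~\eqref{eq:s1} on $\cG_{\ell-1}$ and combining it with~\eqref{eq:s2} and~\eqref{eq:s3} proves Step~3.

\emph{Step 4: conclusion.} Steps 2 and 3 give $H_\ell\le Cn\eps$ for $\ell=L,L-1,\dots,1$. By the chain rule, $\sum_\ell H_\ell=\E\,\KL(\Law(w\mid Y)\|q_Y)$. This is the first bound in~\eqref{eq:main}.

Let $\bar\varphi=\frac1n\sum_i\varphi(z_i^\ell)$, where $\varphi$ may even depend on $Y$. Hoeffding's lemma implies $\E_{q^\ell}\exp\{n(\bar\varphi-\E_{q^\ell}\bar\varphi)^2/4\}\le\sqrt2$. The entropy inequality then gives $\E(\bar\varphi-\E_{q^\ell}\bar\varphi)^2\le C(H_\ell+1)/n$. By~\eqref{eq:interp}, $|\E_{q^\ell}\bar\varphi-\E_{\nu_\ell}\varphi|\le C|Y-m(w)|$. This proves~\eqref{eq:empirical}. Applying it to the entries of $\phi\phi^\top$ and $\phi$ gives $\E|m(w)-\Phi(Y)|^2\le C\eps$, and the second bound in~\eqref{eq:main} follows.
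\end{proof}

\subsection{Free energy and uniqueness}

\begin{proof}[Proof of Corollary~\ref{cor:posterior}]
The convergence to $\cZ$ follows from~\eqref{eq:main}, continuity of $\Phi$ and compactness of $\cM$. In particular $\cZ$ is not empty. For $\mu=\mu_t$ or $\mu=\pi$,
\[
\KL(\mu\|\gamma)+I(w;Y)=\sum_\ell H_\ell+\E\sum_\ell\Bigl[\sum_i\psi_\ell(z_i^\ell)-n\log\E_{\cN(0,K^{\ell-1}(w))}e^{\psi_\ell}\Bigr].
\]
Apply~\eqref{eq:empirical} to $\psi_\ell$, and use~\eqref{eq:interp}. This gives
\[
\KL(\mu\|\gamma)+\E_\mu F=n\,\E_\mu\cF(m(w))+O(n\sqrt\eps).
\]
The left side equals $\KL(\mu\|\pi)-\log\E_\gamma e^{-F}$, so $\pi$ minimizes it among all laws. For $m\in\cZ$, the law of large numbers applied layer by layer shows that its value at $q_m$ is $n\cF(m)+o(n)$. Since $m(w)$ approaches $\cZ$ under $\pi$, it follows that $\E_\pi\cF(m(w))\to\min_\cZ\cF$. Subtracting the identities for $\mu_t$ and $\pi$ proves~\eqref{eq:gap}.

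For uniqueness, consider first a linear loss $G(f)=-\zeta\cdot f$ with $|\zeta|\le1$. In~\eqref{eq:backward}, every $\Theta_\ell$ and its Lipschitz constant in $m$ are $O(|\zeta|)$, with constants depending only on $L,P,\phi$. The components of two solutions therefore satisfy
\[
|m^\ell-\tilde m^\ell|\le C|m^{\ell-1}-\tilde m^{\ell-1}|+C|\zeta|\,|m-\tilde m|,\qquad m^0=\tilde m^0=K^0 .
\]
Iterating gives $|m-\tilde m|\le C|\zeta|\,|m-\tilde m|$. So the solution is unique for $|\zeta|\le\kappa_0$. If $L=1$ it is unique for every $\zeta$, because $\Phi$ is constant. Call its last component $f_\zeta$. By the first part of the proof, $f_\zeta$ is the limit of the gradients of the convex functions $\zeta\mapsto n^{-1}\log\E_\gamma e^{n\zeta\cdot f}$. Hence $(\zeta-\tilde\zeta)\cdot(f_\zeta-f_{\tilde\zeta})\ge0$ in this range.

Now let $G$ be convex. A solution $m$ for $G$ is also a solution for the linear loss with $\zeta=-\nabla G(f)$. In cases (i) and (ii), $\zeta$ lies in the range just considered. In case (iii), $f$ is the gradient at $\zeta$ of the even convex function $\zeta\mapsto\log\E_{\cN(0,K^{L-1})}e^{\zeta\cdot\phi}$. Thus $\zeta\cdot f\ge0$, and
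\[
|\zeta|^2=\lambda\sum_{p\in T}\zeta_p(y_p-f_p)\le\lambda|\zeta||y| ,
\]
so again $|\zeta|\le\kappa_0$. For two solutions we conclude that $(\nabla G(f)-\nabla G(\tilde f))\cdot(f-\tilde f)\le0$. The average of $\nabla^2G$ over the segment joining them is positive semidefinite, so it must annihilate $f-\tilde f$. Therefore $\zeta=\tilde\zeta$ and $m=\tilde m$.
\end{proof}

\section{Beyond Poisson: Uniqueness Among Renewal Laws}
\label{sec:renewal}

Now give each weight an independent stationary renewal clock, with intervals $S>0$ and $\E S^2<\infty$. Its equilibrium age $A$ has finite mean and tail~\cite{gallager}
\begin{equation}
k(s)=\Pr(A>s)=\frac1{\E S}\int_s^\infty\Pr(S>u)\,du .
\label{eq:age}
\end{equation}
One small network already rules out every non-exponential law, even if the temperature may be adjusted. Take $L=P=1$, $h^0=(1,\dots,1)^\top$, $\phi=\mathrm{erf}$, $\beta=n$ and $G(f)=\kappa f$. At inverse temperature $\theta>0$, the posterior law of a preactivation is $\nu_{\theta,\kappa}\propto e^{-\theta\kappa\phi}\gamma$.

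\begin{theorem}\label{thm:renewal}
Fix $\theta>0$. The law of a preactivation under $\mu_t$ converges weakly to $\nu_{\theta,\kappa}$ as $n,t\to\infty$, for every sufficiently small $\kappa>0$, if and only if $S$ is exponential with mean $\theta$.
\end{theorem}

\begin{proof}
If $S$ is exponential, rescale time by $\theta$ and apply~\eqref{eq:empirical} to the loss $\theta F$.

For the converse, fix one row, with preactivation $z(u)$ at time $u$. Let $\xi(u)$ be $n^{-1/2}$ times the sum of the values most recently drawn in that row. Let $k_n(u,s)$ be the fraction of its weights not reset during $(u-s,u]$. Then
\[
z(u)=\xi(u)-\kappa\int_0^uk_n(u,s)\,\phi'(z(u-s))\,ds .
\]
Given the clocks, $\xi(u)$ and $\xi(u-s)$ are jointly Gaussian with unit variances and correlation $k_n(u,s)$. As $n\to\infty$, $k_n(u,s)\to k(s)$ in $L^2$. Consequently $\limsup_n\|z(u)-\xi(u)\|_{L^2}\le2\kappa\,\E A$ for every $u$.

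Take $\varphi(x)=\sin(\omega x)$ with $\omega>0$. Let $\Gamma(\varrho)=\E[\varphi'(Z)\phi'(Z')]$ for a standard Gaussian pair with correlation $\varrho$. Taylor expansion of $\varphi$ and $\phi'$ shows that every limit point of $\E\varphi(z(u))$ as $n\to\infty$ equals
\[
\E_\gamma\varphi-\kappa\int_0^uk(s)\,\Gamma(k(s))\,ds+O(\kappa^2),
\]
with the error uniform in $u$. On the other hand, the Gaussian covariance identity gives
\[
\E_{\nu_{\theta,\kappa}}\varphi=\E_\gamma\varphi-\theta\kappa\int_0^1\Gamma(\varrho)\,d\varrho+O(\kappa^2).
\]
Average over $u\in[0,t]$, let $t\to\infty$, and compare the terms linear in $\kappa$. Since $\phi'(x)=2\pi^{-1/2}e^{-x^2}$, a Gaussian integral shows that $\Gamma(\varrho)$ is a positive multiple of $e^{\omega^2\varrho^2/3}$. Hence
\[
\int_0^\infty e^{\lambda k(s)^2}k(s)\,ds=\theta\int_0^1e^{\lambda\varrho^2}d\varrho\qquad\text{for all }\lambda>0 .
\]
By uniqueness of Laplace transforms, the image of the measure $k(s)\,ds$ under $s\mapsto k(s)$ is $\theta\,d\varrho$ on $[0,1]$. The set $\{s:k(s)>x\}$ therefore has length $\int_x^1\theta\,d\varrho/\varrho=\theta\log(1/x)$ for $0<x<1$. Since $k$ is continuous and nonincreasing, $k(s)=e^{-s/\theta}$. Differentiating~\eqref{eq:age} and using $S>0$ gives $\Pr(S>s)=e^{-s/\theta}$.
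\end{proof}

The function $k$ plays two roles in this proof. It is the memory of past gradients, and it is the autocorrelation of the reset noise. The posterior requires a fluctuation--dissipation relation between the two, which only the exponential law provides.

\section{Conclusion and discussion}

Independent Poisson resets supply both ingredients of Bayesian training, the quadratic penalty and the temperature. The identity between resetting and ridge thereby extends from the mean of a linear model to the joint law of the weights of a deep network. In the standard scaling the agreement holds in total variation. In the feature-learning scaling, resetting reaches the Bayesian saddle-point equations in a time independent of the width, for every smooth loss.

When these equations have several solutions, Theorem~\ref{thm:main} does not say which is selected. At times of order one the minimizer need not be. For example, if $\phi$ is odd and $G$ vanishes near $f=0$, the process feels no gradient up to time $t$ except with probability at most $C(1+n^2t)e^{-n/C}$, whatever $G$ does elsewhere. We have not determined whether the stationary law $\mu_\infty$ always selects the minimizer. By~\eqref{eq:gap}, this is the only remaining obstacle to $\KL(\mu_\infty\|\pi)=o(n)$ for all losses. We have also not optimized the exponent $1/4$ or tracked the dependence on $L$ and $P$. Growing data sets, unbounded activations, trained readouts and discrete time are not covered.

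\appendix

\section{Derivative Bounds}
\label{app:deriv}

We prove Lemma~\ref{lem:deriv}. Regard $\hat f=\sqrt nf$ as a function of $z^\ell$ or of $h^\ell$. It is a composition of linear maps of norm at most $R_\ell$ and entrywise applications of $\phi$. The first three derivatives of the latter are bounded as multilinear maps, uniformly in $n$. By the chain rule, the first three derivatives of $\hat f$ have norm at most $CR_\ell^{3L}$. With $T_k=\partial z^k/\partial z^\ell$,
\[
\nabla^2_{z^\ell}\hat f_p=\sum_{k\ge\ell}T_k^\top\,\mathrm{diag}\bigl(\phi''(z^k)\odot\nabla_{h^k}\hat f_p\bigr)\,T_k .
\]
The Frobenius norm of each term is at most $C\|T_k\|^2|\nabla_{h^k}\hat f_p|\le CR_\ell^{3L}$.

Now $F=\beta G(\hat f/\sqrt\beta)$. The first three derivatives of the outer function are at most $C\sqrt\beta$, and it adds to the Hessian a term of rank at most $P$. Thus
\[
|b^\ell|+|\nabla_{z^\ell}F|+|\nabla^2_{z^\ell}F|+\|\nabla^3_{z^\ell}F\|\le C\sqrt\beta\,R_\ell^{3L},
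\]
with the Hessian measured in Frobenius norm. The weight $w_a$ moves only $z_i^\ell$, linearly, with velocity $h_j^{\ell-1}/\sqrt n$ of norm at most $\sqrt{P/n}$. This gives the bounds on $\sum_a(\partial_aF)^2$, on $\partial_a^kF$ and on $\partial_ad_i$. It also gives $|\partial_a^2F|\le P|\nabla^2_{z_i^\ell}F|/n$, whose squares sum to at most $P^2|\nabla^2_{z^\ell}F|^2/n$. Finally,
\[
\sum_jw_a\partial_aF=z_i^\ell\cdot d_i=\sum_pb_{ip}^\ell\,z_{ip}^\ell\,\phi'(z_{ip}^\ell),
\]
which is at most $C|b^\ell|$ in absolute value.

\section{Moment Bounds and the Stationary Law}
\label{app:moments}

We prove Lemma~\ref{lem:tame}, together with existence and uniqueness of $\mu_\infty$. Since $F$ is bounded and smooth, the flow exists for all times and the reset process is Feller.

Fix a time $t$. Let $\Xi_a$ be the value most recently drawn for $w_a$, so that $\Xi\sim\gamma$. Let $M_a(s)$ be the indicator that $w_a$ was not reset during $(t-s,t]$. Then
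\begin{equation}
w_a(t)=\Xi_a-\int_0^tM_a(s)\,\partial_aF(w(t-s))\,ds .
\label{eq:lastreset}
\end{equation}
Let $\alpha(s)$ be the maximum over all rows of $\frac1n\sum_jM_a(s)$. Bounding the operator norm by the Frobenius norm, and using~\eqref{eq:partial} and Lemma~\ref{lem:deriv},
\begin{equation}
\frac{\|W^\ell(t)\|}{\sqrt n}\le\frac{\|\Xi^\ell\|}{\sqrt n}+C\int_0^t\sqrt{\alpha(s)}\;R_\ell(t-s)^{3L}\,ds .
\label{eq:opnorm}
\end{equation}

Let $1\le k\le\log^2n$. The standard bound $\Pr(\|\Xi^\ell\|>(2+x)\sqrt n)\le e^{-nx^2/2}$ shows that the first term is bounded in $L^k$. For $s\le\log^4n$, use Hoeffding's inequality in the form $\Pr(\alpha(s)>e^{-s}+n^{-1/4})\le Lne^{-2\sqrt n}$. For larger $s$, use $\Pr(\alpha(s)>0)\le Ln^2e^{-s}$. Together these give $\int_0^t\|\sqrt{\alpha(s)}\|_{L^k}\,ds\le3$ for large $n$. Applying the inequalities of Minkowski and H\"older to~\eqref{eq:opnorm}, we obtain for $2k\le\log^2n$
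\[
\sup_t\|R_{\ell-1}(t)\|_{L^k}\le C\sup_t\|R_\ell(t)\|_{L^{6Lk}}^{3L}.
\]
Since $R_L=1$, downward induction gives $\sup_t\|R(t)\|_{L^{\log n}}\le C$. Also $|\partial_aF|\le CR^{3L}$ and $\E M_a(s)=e^{-s}$, so~\eqref{eq:lastreset} gives $\|w_a(t)\|_{L^k}\le C_k$ for each fixed $k$ and large $n$.

The same two moment bounds hold under $\pi$. The first follows from $\pi\le e^{Cn}\gamma$ and the Gaussian tail above. For the second, integration by parts gives
\[
\E_\pi w_a^{2k}=(2k-1)\,\E_\pi w_a^{2k-2}-\E_\pi[w_a^{2k-1}\partial_aF],
\]
and H\"older's inequality yields $\|w_a\|_{L^{2k}}\le\sqrt{2k}+\|\partial_aF\|_{L^{2k}}\le C_k$.

In both cases Markov's inequality gives $\Pr(\Omega^c)\le n^{-\log(R_*/C)}+Ln^2C_k^kn^{-k/16}$. This is smaller than any prescribed power of $n$ once $R_*$ and $k$ are large constants. Cauchy--Schwarz proves the lemma for $\pi$ and, after averaging in time, for $\mu_t$ with $t<\infty$.

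For fixed $n$ the laws $\mu_t$ are tight, and their limit points as $t\to\infty$ are stationary. For uniqueness, start the process in a compact set and condition on every weight being reset exactly once during a short interval $[0,s]$. For given reset times, the map from the drawn values to $w(s)$ is $C^1$-close to the identity on the ball of radius two. Every stationary law therefore has a component with positive density on the unit ball, and no two are mutually singular. The positive and negative parts of the difference of two stationary laws are themselves stationary and mutually singular, so they vanish. Thus $\mu_\infty$ is unique and $\mu_t\to\mu_\infty$ weakly. The function $(nR)^{100L}\mathbf 1_{\Omega^c}$ is lower semicontinuous, so the lemma passes to $\mu_\infty$.

\section{Entropy Inequalities}
\label{app:scalar}

\paragraph{Proof of Lemma~\ref{lem:scalar}(a).} The inequality $e^y\le1+y+y^2e^{|y|}$ and the two bounds on $\rho$ give
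\[
\log\E_{\gamma_c}e^{\lambda\rho}\le\lambda\,\E_{\gamma_c}\rho+C\delta^2\qquad(|\lambda|\le4).
\]
The entropy inequality with $g=4\rho$ proves the first claim. The second follows from the first and the identity $\KL(\nu\|\tilde\gamma)=D+\E_\nu\rho+\log\E_{\gamma_c}e^{-\rho}$.

\paragraph{Proof of Lemma~\ref{lem:scalar}(b).} We have $\KL(\nu\|\gamma)=D-c\,\E_\nu x-c^2/2$. Uniformly on $\R$,
\[
\log(1+y+y^2)=y+\tfrac12y^2-\tfrac23y^3+O(y^4).
\]
The entropy inequality with $g=\log(1+cx+c^2x^2)$ therefore gives
\[
\KL(\gamma\|\nu)\ge\E_\gamma g-\log\E_\nu e^g\ge\tfrac12c^2-Cc^4-c\,\E_\nu x-c^2\,\E_\nu x^2 .
\]
Part (a) with $\rho=c^2x^2$ gives $c^2\,\E_\nu x^2\le c^2+D/4+Cc^4$. Combining the three relations proves the claim.

\paragraph{Proof of Lemma~\ref{lem:scalar}(c).} Put $\bar\nu=\E\nu$, $\bar\gamma=\E\gamma_c$ and $\bar c=\E c$. Joint convexity gives $\KL(\bar\nu\|\bar\gamma)\le\E D$. The entropy inequality with $g=\log(d\bar\gamma/d\gamma_{\bar c})$ gives
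\[
\KL(\bar\nu\|\gamma_{\bar c})\le2\,\KL(\bar\nu\|\bar\gamma)+\log\E_{\bar\gamma}\frac{d\bar\gamma}{d\gamma_{\bar c}} .
\]
The last expectation equals $\E\,e^{(c-\bar c)(c'-\bar c)}$, where $c'$ is an independent copy of $c$. The exponent is bounded and has mean zero, so this is at most $1+C\,\E c^4$.

\paragraph{Proof of~\eqref{eq:tensor}.} Relative entropy with respect to a product measure is at most the sum of the conditional relative entropies of its factors. This reduces the claim to one block, and proves it with constant one for $q=\gamma$. For a single block, write $p=d\mu/dq$ and $\Psi(p,s)=p\log(p/s)-p+s\ge0$. Then $\KL(\mu\|q)$ is the infimum of $\E_q\Psi(p,s)$ over constants $s>0$, and $\E_\mu\KL(\mu^a\|q^a)$ is its infimum over positive functions $s(w_{-a})$. Replace $q$ by $\gamma$ in the first infimum, apply the Gaussian case, and change back. The total cost is the factor $\sup(dq/d\gamma)/\inf(dq/d\gamma)\le e^M$.

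\end{document}
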